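# Tight Approximation Factors for Constrained $\ell_p$ Regression from $d-1$ Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained $\ell_p$ regression asks for a unit vector $x\in\mathbb R^d$ that minimizes $\|Ax-b\|_p$. Jubran, Cohn and Feldman approximate it using a list of candidates, each computed from at most $d-1$ rows. Their analysis pays a factor of $4$ for each of these rows, and $4^{d-1}$ in total.

We prove that the error does not accumulate. For every unit vector $x^*$ there is a distribution over $d$ candidates under which each residual is, in expectation, at most twice its value at $x^*$. The unchanged algorithm is therefore a $2$-approximation, in every dimension, for $\ell_1$ regression and for all concave non-decreasing losses. For $p\ge1$ its worst-case factor is exactly $2d^{1-1/p}$.

We also determine the effect of the constraint. If $x$ lies on the unit $\ell_q$ sphere, $1<q<\infty$, the factor for $\ell_1$ regression is again bounded, and we find its limit as $d\to\infty$. For $q=4$ it is $3+\sqrt3$. Among smooth strictly convex norms in dimension at least three, only the Euclidean ones achieve the factor $2$.

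## 1. Introduction

Let $A=(a_1\mid\cdots\mid a_n)^T\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$. The vector of residuals of $x\in\mathbb R^d$ is
$$r(x)=\big(|a_1^Tx-b_1|,\dots,|a_n^Tx-b_n|\big).$$
The constrained $\ell_p$ regression problem is
$$\min_{\|x\|_2=1}\|r(x)\|_p. \tag{1}$$
Robust variants replace the $\ell_p$ norm by another non-decreasing loss $f$:
$$\min_{\|x\|_2=1}f(r(x)). \tag{2}$$
For example, $f(v)$ may be $\sum_i\min\{v_i,\tau\}$, or the sum of the $n-k$ smallest entries of $v$. Both are concave, as is $\|v\|_p$ for $p\le1$ and $v\ge 0$.

Jubran, Cohn and Feldman [1] treat all these problems with one list. They choose at most $d-1$ rows and find a unit vector that fits all but the last exactly, and fits the last as well as possible. The list does not depend on the loss. They prove that it contains a $4^{d-1}$-approximation, and remark that the factor is much smaller in practice.

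Without the constraint, the analogous list solves $\ell_1$ regression exactly, since a linear program attains its optimum at a vertex. Any loss for $p=1$ is thus caused by the curvature of the sphere. This suggests the question of this paper: *how much does the curvature of the constraint cost, and is that cost paid once or once per dimension?*

## 2. Related Work

To our knowledge, $4^{d-1}$ is the best published bound for this list, and no lower bound has been published. The proof in [1] iterates a planar argument of Jubran and Feldman [2]. A similar iteration gives the factor $(1+\sqrt2)^d$ for aligning point clouds [3].

Sharp factors are known for several unconstrained problems. For least squares, fitting $d$ rows costs a factor of $d+1$ in the squared loss [4]. Selecting $k$ columns for $\ell_p$ low-rank approximation costs $(k+1)^{1-1/p}$ when $p\ge2$, which is tight for infinitely many $k$ [5]. Our term $d^{1-1/p}$ is the counterpart for $d-1$ degrees of freedom.

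One special case of our factor $2$ is classical. If all the hyperplanes $a_i^Tx=b_i$ are tangent to the sphere, then the residuals are weighted squared distances to the tangency points. The best input point is known to be a $2$-approximation for such a sum (cf. [6]). Our tangent examples rest on the Bregman version of the identity behind this fact; see [7].

**Borrowed tools.** The asymmetry of Bregman distances is studied in [8, 9, 10]. In the Euclidean case, our path through the faces of a polyhedron resembles Rogers' dissection of a Voronoi cell [11]. Passing from linear objectives to a dominating convex combination is the duality idea of Carr and Vempala [12].

## 3. Paper Overview

Section 4 lists the results and Section 5 fixes notation. Sections 6 and 7 give the upper bounds, Section 8 gives the lower bounds, and Section 9 treats other constraint norms. Section 10 concludes. The longer proofs are in the appendix.

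## 4. Our Contribution

**A rounding theorem.** Every unit vector can be rounded to a random candidate so that no residual more than doubles in expectation (Theorem 6.4). Table 1 shows the consequences.

| Guarantee | Factor in [1] | New factor | Tightness |
|---|---|---|---|
| $\ell_p$, $1\le p\le\infty$ | $4^{d-1}$ | $2d^{1-1/p}$ | every $d$ |
| $\ell_p$, $0<p<1$ | $4^{d-1}$ | $2$ | as $d\to\infty$ |
| Concave non-decreasing losses | $4^{d-1}$ | $2$ | every $d$, by $\ell_1$ |
| $\ell_1$ with unknown matching | $4^{d-1}$ | $2$ | not claimed |
| All residuals simultaneously | $4^{d-1}$ | $2d$ | every $d$ |

*Table 1: Results for the Euclidean sphere.*

**A lower bound for all solvers.** No method that computes a bounded number of candidates from each choice of at most $d-1$ rows can beat $d^{1-1/p}$ (Theorem 8.2). The list of [1] is thus within a factor of $2$ of every such method.

**Other constraints.** For a general norm, the factor is governed by one number $\alpha$, which measures the asymmetry of distances to tangent hyperplanes. The $\ell_1$ factor lies between $\sqrt\alpha/4$ and $1+\alpha$. The upper bound is asymptotically exact for $\ell_q$ spheres, and the value $2$ characterizes ellipsoids when $d\ge3$ (Theorems 9.1–9.3).

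These results concern the quality of the list, and the running time remains $n^{O(d)}$. An algorithm tailored to one loss can be more accurate. For instance, (1) with $p=1$ can be solved exactly by visiting every face of the hyperplane arrangement.

## 5. Preliminaries

**Notation.** We assume $d\ge2$ and $A\ne0$, and write $[n]=\{1,\dots,n\}$. Vector inequalities are entrywise. For $a_i\neq0$, let $h_i=\{x: a_i^Tx=b_i\}$.

A norm $N$ on $\mathbb R^d$ is *regular* if it is $C^1$ away from the origin and its unit sphere contains no segment. We fix such a norm, with unit sphere $S$ and closed unit ball $B$. The setting of [1] is $N=\|\cdot\|_2$.

**Definitions.** The first definition is the stated specification of Algorithms 1 and 2 in [1], with index sets taken in every order.

**Definition 5.1 (Candidate set).** For a sequence $I=(i_1,\dots,i_m)$ of $1\le m\le d-1$ distinct indices of non-zero rows, let
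$$\mathrm{opt}(I)=\arg\min\{r_{i_m}(x): x\in S\cap h_{i_1}\cap\dots\cap h_{i_{m-1}}\}.$$
A *candidate set* $X$ is formed by taking, for every $I$, all of $\mathrm{opt}(I)$ if it is finite, and one arbitrary point of it otherwise.

We denote by $\rho_p(N)$ the least $c$ such that
$$\min_{z\in X}\|r(z)\|_p\le c\min_{x\in S}\|r(x)\|_p$$
for every instance and every candidate set. If there is no such $c$, then $\rho_p(N)=\infty$.

**Definition 5.2 (Asymmetry).** For $y\in S$ and $x\in\mathbb R^d$, let $\Delta(x,y)=1-\nabla N(y)^Tx$. The *asymmetry* of $N$ is
$$\alpha=\sup_{x,y\in S,\ x\ne y}\frac{\Delta(x,y)}{\Delta(y,x)}\in[1,\infty].$$

For $x\in S$, the number $\Delta(x,y)\in[0,2]$ is the $N$-distance from $x$ to the tangent hyperplane at $y$. It vanishes only if $x=y$. If $N$ comes from an inner product, then $\Delta(x,y)=1-\langle x,y\rangle$ and $\alpha=1$.

We also use the function $\phi=N^2-1$, its linearizations, and its Bregman distance:
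$$T_y(v)=\phi(y)+\nabla\phi(y)^T(v-y),\qquad D(v,y)=\phi(v)-T_y(v).$$
For $x,y\in S$ and $s,t\ge0$, expanding gives $D(sx,ty)=(s-t)^2+2st\,\Delta(x,y)$. Hence $\phi$ is strictly convex, and if $\alpha<\infty$ then
$$D(v,y)\le\alpha D(y,v)\qquad\text{for all }v,y\in\mathbb R^d. \tag{3}$$

## 6. Regression with a Given Matching

Assume $\alpha<\infty$, and fix a candidate set $X$ and a vector $x^*\in S$. Choose signs so that $f_i(x)=\pm(a_i^Tx-b_i)$ satisfies $f_i(x^*)\ge0$. On the polyhedron
$$P=\{x\in\mathbb R^d: f_i(x)\ge0\text{ for all }i\in[n]\},$$
each residual $r_i=f_i$ is affine. Below, a *face* is a non-empty face of $P$, possibly $P$ itself. A *facet* of a face $F$ is a face contained in $F$ of dimension $\dim F-1$.

The first lemma says that a facet that misses the ball lies on the far side of the tangent hyperplane of some candidate.

**Lemma 6.1.** Let $F$ be a face that meets $B$, and let $F'$ be a facet of $F$ that is disjoint from $B$. Then there is $z\in X\cap F$ such that $T_z(y)\ge0$ for all $y\in F'$.

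**Lemma 6.2.** Every face that meets $S$ contains a candidate.

The next lemma is the core of the paper. It is proved by induction on the dimension, and the inductive step loses nothing.

**Lemma 6.3.** Let $F$ be a face that meets $B$, and let $y\in F$ satisfy $N(y)\ge1$. Then there are $z\in X\cap F$ and $w\in F$ such that
$$T_y\!\left(\frac{z+\alpha w}{1+\alpha}\right)\ge0 .$$

A separation argument now gives the main theorem.

**Theorem 6.4 (Rounding).** For every $x^*\in S$ there are $z_1,\dots,z_d\in X$ and $\lambda_1,\dots,\lambda_d\ge0$ with sum $1$ such that
$$\sum_{k=1}^d\lambda_k\,r(z_k)\le(1+\alpha)\,r(x^*).$$

All four statements are proved in Appendix A.

### 6.1 Geometric interpretation

The argument of [1] moves a point along the sphere and pays whenever it reaches a hyperplane. We move a point *outside* the ball and inside $P$.

In the Euclidean case, the affine hull of the current face cuts out a smaller ball. The point travels directly away from the center of that ball until it reaches a facet, and then continues inside the facet. These moves are free, since the conclusion of Lemma 6.3 at the new point implies it at the old one. When the point reaches a facet that misses the ball, Lemma 6.1 returns it to the sphere. Only this last step has a cost.

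### 6.2 Generalization

For $J\subseteq[n]$, let $r_J$ denote the residuals with indices in $J$.

**Corollary 6.5.** Let $c=1+\alpha$ and $x^*\in S$. Each of the following holds for some $z\in X$.

1. $r(z)\le cd\cdot r(x^*)$.
2. $f(r(z))\le c\,f(r(x^*))$, for any given concave non-decreasing $f:[0,\infty)^n\to[0,\infty)$.
3. $\|r_J(z)\|_p\le c\,d^{\max\{0,1-1/p\}}\|r_J(x^*)\|_p$, for any given $J$ and $p\in(0,\infty]$.

*Proof.* For part 1, take $z_k$ with $\lambda_k\ge1/d$. For part 2,
$$\sum_k\lambda_kf(r(z_k))\le f\Big(\sum_k\lambda_kr(z_k)\Big)\le f(c\,r(x^*))\le c\,f(r(x^*)),$$
where the last step uses concavity and $f(0)\ge0$. Part 3 follows from part 2 if $p\le1$, and from part 1 if $p=\infty$. For $1<p<\infty$,
$$\sum_k\lambda_k^p\|r_J(z_k)\|_p^p\le\Big\|\sum_k\lambda_kr_J(z_k)\Big\|_p^p\le c^p\|r_J(x^*)\|_p^p,$$
and $\sum_k\lambda_k^p\ge d^{1-p}$. ∎

Taking $J$ to be the inliers of an optimal solution gives the factor in part 3 for $\ell_p$ regression with outliers.

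## 7. Handling Unknown Matching

Suppose that we also minimize over a permutation $\pi$ of the entries of $b$. Algorithm 3 of [1] tries every pairing of at most $d-1$ rows with entries of $b$. Its list therefore contains a candidate set for $(A,b_\pi)$ for every $\pi$. Applying Corollary 6.5 to the optimal permutation gives the following.

**Corollary 7.1.** For every $p\in(0,\infty]$, some vector $z$ in this list satisfies
$$\min_\pi\|Az-b_\pi\|_p\le 2d^{\max\{0,1-1/p\}}\min_{\pi,\ \|x\|_2=1}\|Ax-b_\pi\|_p .$$

## 8. Lower Bounds

The bounds of Section 6 are sharp for the Euclidean sphere. The extremal instance is a simplicial cone whose $d$ edges are all tangent to the sphere.

**Theorem 8.1.** For every $d\ge2$ and $p\in[1,\infty]$, we have $\rho_p(\|\cdot\|_2)=2d^{1-1/p}$. In particular, the simultaneous factor $2d$ is optimal.

For $d\ge3$, this instance uses the arbitrary choices allowed in Definition 5.1. The next theorem limits what better choices, or an entirely different solver, could gain.

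**Theorem 8.2.** Let $M\ge1$, and let $\Phi$ map each sequence of at most $d-1$ pairs $(a_i,b_i)$ to a set of at most $M$ Euclidean unit vectors. For every $\eta\in(0,1)$ there are an instance with $d$ rows and a unit vector $x^*$ such that every output $z$ of $\Phi$ on rows of this instance satisfies
$$\|r(z)\|_p\ge(1-\eta)\,d^{1-1/p}\,\|r(x^*)\|_p>0\qquad\text{for all }p\in[1,\infty].$$

Both proofs are in Appendix B.

## 9. Other Constraint Norms

The lower bounds of this section use instances with a unique candidate set, so they involve no arbitrary choices. The proofs are in Appendix C.

The first theorem shows that a family of regular norms has a dimension-free guarantee if and only if its asymmetry is bounded.

**Theorem 9.1.** Every regular norm satisfies $\sqrt\alpha/4\le\rho_1(N)\le1+\alpha$.

Smoothness alone does not give a finite factor. If the unit circle of a planar norm is locally the graph of $\psi(t)=e^{-1/t^2}$, then $\alpha=\infty$, because $(t\psi'-\psi)/\psi\to\infty$ as $t\to0$.

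For $1<q<\infty$, define
$$D_q(s,t)=|s|^q-|t|^q-q\,\mathrm{sign}(t)|t|^{q-1}(s-t),\qquad \alpha_q=\sup_{s\ne t}\frac{D_q(t,s)}{D_q(s,t)}.$$
This known constant [9, 10] is finite. Indeed, the ratio is scale invariant, and on the circle $s^2+t^2=1$ it extends continuously to $s=t$ with value $1$.

**Theorem 9.2.** For $d\ge3$, $1<q<\infty$ and $0<p\le1$,
$$\Big(1-\frac1{d-1}\Big)^{1/p}(1+\alpha_q)\le\rho_p(\|\cdot\|_q)\le1+\alpha_q .$$

We have $\alpha_2=1$. The identity $D_4(s,t)=(s-t)^2(s^2+2st+3t^2)$ gives $\alpha_4=2+\sqrt3$. By [10], $\alpha_q\sim2q$ as $q\to\infty$.

Finally, the constraint chosen in [1] is the best smooth one, uniquely up to a linear change of coordinates.

**Theorem 9.3.** Let $d\ge3$, and let $N$ be regular and $C^\infty$ away from the origin. Then $\rho_1(N)\ge2$, with equality if and only if $S$ is an ellipsoid.

## 10. Conclusion and Open Problems

For candidates computed from $d-1$ rows, the curvature of the constraint is paid for only once, and on the Euclidean sphere it costs exactly a factor of $2$. Three questions remain.

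1. What is the best factor of a general solver, between $d^{1-1/p}$ and $2d^{1-1/p}$?
2. What is the best exponent of $\alpha$ in the lower bound of Theorem 9.1?
3. Can the exponential factor for rotations in [3] be removed in a similar way?

## Appendix A. Regression with a Given Matching

We use the following standard facts about a face $F$.

- Its affine hull is the intersection of $d-\dim F$ hyperplanes $h_i$ with independent normals.
- Its relative boundary is the union of its facets.
- Each of its facets has the form $F\cap h_j$.

We also note that
$$\dim F\le1\ \Longrightarrow\ F\cap S\subseteq X. \tag{4}$$
Indeed, such a face lies in a line cut out by $d-1$ of the hyperplanes. If the line meets $S$, then it does so in at most two points, and these form the corresponding set $\mathrm{opt}(I)$.

### Proof of Lemma 6.1

Write $F'=F\cap h_j$, and let $z$ be any minimizer of $f_j$ on $F\cap B$. Since $F'$ misses $B$, we have $f_j(z)>0$.

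Let $y\in F'$. The segment from $z$ to $y$ lies in $F$, and $f_j$ strictly decreases along it. By minimality, $\phi>0$ on this segment except at $z$. Hence $\phi(z)=0$ and $T_z(y)=\nabla\phi(z)^T(y-z)\ge0$.

The set of minimizers is therefore a convex subset of $S$, so it equals $\{z\}$.

It remains to show that $z\in X$. Let $G\subseteq F$ be the face whose relative interior contains $z$. By (4) we may assume $\dim G\ge2$. Then $L=\operatorname{aff}G=h_{i_1}\cap\dots\cap h_{i_m}$, where $0\le m\le d-2$.

Near $z$ the sets $L$ and $G$ coincide. So $z$ is a strict local minimizer of the affine function $f_j$ on the convex set $L\cap B$, and hence its unique global minimizer. In particular, $r_j=f_j>0$ on $L\cap B$. Thus $\mathrm{opt}(i_1,\dots,i_m,j)=\{z\}$. ∎

### Proof of Lemma 6.2

We use induction on $\dim F$. By (4), assume $\dim F\ge2$.

If $F$ has no facets, then it is an affine subspace, and it is proper because $A\ne0$. Let $I$ list $d-\dim F$ hyperplanes that cut it out. Then $\mathrm{opt}(I)=F\cap S$, and $X$ contains a point of this set.

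If some facet meets $S$, we apply the inductive hypothesis. If some facet misses $B$, we apply Lemma 6.1.

Otherwise, $F$ has facets and all of them lie in the interior of $B$. Take $x\in F\cap S$, a facet $F'$, and a line through $x$ parallel to $F'$. A recession direction of $F$ that is parallel to $F'$ is also a recession direction of $F'$. Since $F'$ is bounded, the line leaves $F$ in both directions. So $x$ lies between two interior points of $B$, which contradicts $x\in S$. ∎

### Proof of Lemma 6.3

We use induction on $\dim F$. The face $F$ meets $S$, so by Lemma 6.2 it contains a candidate $z_0$.

If $T_y$ is constant on $F$, then its value is $\phi(y)\ge0$, and we take $z=w=z_0$. This covers $\dim F=0$. If $T_y$ is unbounded above on $F$, we take $z=z_0$ and any $w\in F$ with $T_y(w)$ sufficiently large.

So assume that $T_y$ is non-constant and bounded above on $F$. Put $L=\operatorname{aff}F$ and $u=\nabla\phi(y)$. For $t\ge1$, define
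$$y(t)=\arg\min_{v\in L}\big(\phi(v)-t\,u^Tv\big).$$
Since $\phi$ is strictly convex and grows quadratically, $y(t)$ is unique and continuous in $t$. Also $y(1)=y$.

For every $v\in L$, optimality and $\phi\ge-1$ give
$$u^Ty(t)\ge u^Tv-\frac{\phi(v)+1}{t}.$$
As $u^Tv$ is unbounded above on $L$, we get $u^Ty(t)\to\infty$. Hence the path leaves $F$, and there is $t\ge1$ such that $y'=y(t)$ lies in a facet $F'$ of $F$.

We need two properties of $y'$. The first is $\phi(y')\ge0$. This is clear if $t=1$. If $t>1$, the optimality of $y$ and of $y'$ gives
$$u^T(y'-y)\le\phi(y')-\phi(y)\le t\,u^T(y'-y).$$
So $u^T(y'-y)\ge0$, and therefore $\phi(y')\ge\phi(y)\ge0$.

For the second property, the first-order condition at $y'$ says that $T_{y'}-tT_y$ is constant on $L$. By convexity, its value at $y$ is at most $\phi(y)-t\phi(y)\le0$. Therefore
$$T_{y'}\le t\,T_y\quad\text{on }L. \tag{5}$$
By (5), it suffices to find $z\in X\cap F$ and $w\in F$ such that $T_{y'}(z)+\alpha T_{y'}(w)\ge0$.

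**Case (i): $F'$ meets $B$.** Apply the inductive hypothesis to $F'$ and $y'$.

**Case (ii): $F'$ misses $B$.** Lemma 6.1 gives $z\in X\cap F$ with $T_z(y')\ge0$, that is, $D(y',z)\le\phi(y')$. Using $\phi(z)=0$ and (3),
$$T_{y'}(z)=-D(z,y')\ge-\alpha D(y',z)\ge-\alpha\,\phi(y')=-\alpha\,T_{y'}(y').$$
So $w=y'$ works. ∎

### Proof of Theorem 6.4

Let $Q=\operatorname{conv}(X\cap P)$, which is non-empty by Lemma 6.2. The set
$$K=\frac{Q+\alpha P}{1+\alpha}$$
is closed and convex, and it contains $X\cap P$.

**Step 1: $x^*\in K$.** Otherwise there is a linear function $g$ with $g(x^*)<\inf_Kg$. Let $x$ minimize $g$ on $P\cap S$. Let $F$ be the face whose relative interior contains $x$, and let $L=\operatorname{aff}F$.

Since $g(x)\le g(x^*)$, we have $x\notin X$, so $\dim F\ge2$ by (4). By Lemma 6.2, $F$ contains a point of $S$ other than $x$. Every $v\in S\setminus\{x\}$ satisfies
$$T_x(v)=-D(v,x)<0=T_x(x). \tag{6}$$
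So $T_x$ is non-constant on $L$. Hence, near $x$, the set $L\cap S$ is a $C^1$ hypersurface in $L$ of dimension at least one.

The point $x$ is a local minimizer of $g$ on this hypersurface. By the Lagrange condition, $g=g(x)-\mu T_x$ on $L$ for some $\mu\in\mathbb R$. Local minimality and (6) force $\mu\ge0$.

Lemma 6.3 with $y=x$ gives $v\in K\cap L$ with $T_x(v)\ge0$. Then $g(v)\le g(x)<\inf_Kg$, a contradiction.

**Step 2: $d$ candidates suffice.** By Step 1, the polyhedron $P'=(1+\alpha)x^*-\alpha P$ meets $Q$. It is not contained in the interior of $Q$. Otherwise it would be compact, and
$$\operatorname{diam}P'<\operatorname{diam}Q\le\operatorname{diam}P\le\operatorname{diam}P',$$
where the last step uses $\alpha\ge1$.

Being connected, $P'$ contains a point $\bar z$ of the boundary of $Q$ in $\mathbb R^d$. Carathéodory's theorem, applied in a supporting hyperplane at $\bar z$, gives a convex combination $\bar z=\sum_{k=1}^d\lambda_kz_k$ with $z_k\in X\cap P$.

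Write $\bar z=(1+\alpha)x^*-\alpha w$ with $w\in P$. For every $i\in[n]$,
$$\sum_k\lambda_kr_i(z_k)=f_i(\bar z)=(1+\alpha)f_i(x^*)-\alpha f_i(w)\le(1+\alpha)\,r_i(x^*).\qquad∎$$

## Appendix B. Lower Bounds

### Proof of Theorem 8.1

The upper bound is Corollary 6.5. For the lower bound, fix $s\in(0,1)$. Let $u_1,\dots,u_d\in\mathbb R^{d-1}$ be unit vectors that form a regular simplex centered at the origin. Put
$$z_k=\big(\sqrt{1-s^2}\,u_k,\ s\big),\qquad v=e_d/s.$$
These $d+1$ points are affinely independent. Let row $i\in[d]$ be the affine function $f_i$ with $f_i(z_i)=1$ that vanishes at $v$ and at every $z_k$ with $k\ne i$.

The hyperplanes other than $h_k$ meet in the line through $v$ and $z_k$. Since $z_k^Tv=1$, this line touches the sphere only at $z_k$.

Every sequence $I$ omits some index $k$, so $\mathrm{opt}(I)=S\cap\bigcap_{i\in I}h_i$ contains $z_k$. If $|I|=d-1$, this set is $\{z_k\}$. If $|I|<d-1$, it is a section of the sphere by a flat of dimension at least two, and it contains two of the points $z_k$, so it is infinite. Hence $\{z_1,\dots,z_d\}$ is a candidate set, and $\|r(z_k)\|_p=1$ for all $k$.

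The centroid of the points $z_k$ is $se_d$, where every $f_i$ equals $1/d$. Since
$$e_d=\frac{1}{1+s}\,(se_d)+\frac{s}{1+s}\,v,$$
every residual of $e_d$ equals $1/((1+s)d)$. So $\rho_p\ge(1+s)d^{1-1/p}$. Now let $s\to1$. ∎

### Proof of Theorem 8.2

We hide the scale of the optimal residuals from every set of $d-1$ rows.

Let $a_i=e_i$ for $i<d$, and let $a_d=-(e_1+\dots+e_{d-1})$. For every $x$, the signed residuals $b_i-a_i^Tx$ sum to $\sigma=\sum_ib_i$.

Fix integers $R\ge d/\eta$ and $\Lambda>2Md^{d+1}$. Put $H=R^\Lambda$ and $\varepsilon=1/(dH)$. Let $\Omega$ be the set of vectors $b$ such that
$$b_1,\dots,b_{d-1}\in\{\varepsilon,2\varepsilon,\dots,H\varepsilon\},\qquad\sigma\in\{\varepsilon R,\varepsilon R^2,\dots,\varepsilon R^\Lambda\}.$$
Then $|\Omega|=\Lambda H^{d-1}$. For $b\in\Omega$ and $i<d$ we have $|b_i-\sigma/d|\le1/d$. So there is a unit vector $x^*$ with $x^*_i=b_i-\sigma/d$ for all $i<d$. Each of its $d$ residuals equals $\sigma/d$.

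Call $b$ *exceptional* if, for some $k$, an output $z$ computed without row $k$ satisfies
$$\eta\sigma<\sum_{i\ne k}r_i(z)<d\sigma. \tag{7}$$

Fix $k$, and let $b_{-k}$ be $b$ without its $k$th entry. It takes at most $2H^{d-1}$ values over $\Omega$. This is clear for $k=d$. For $k<d$, it is determined by the entries $b_i$ with $i\notin\{k,d\}$ and by $\sigma-b_k$, which takes at most $2H$ values.

Each value of $b_{-k}$ determines at most $Md^d$ outputs, together with their sums in (7). The intervals $(\eta\sigma,d\sigma)$ are pairwise disjoint, so each output satisfies (7) for at most one $\sigma$. Finally, $b_{-k}$ and $\sigma$ determine $b$. Hence the number of exceptional vectors is at most
$$d\cdot2H^{d-1}\cdot Md^d<|\Omega|.$$

Choose a non-exceptional $b$. Every output $z$ is computed without some row $k$. If its sum in (7) is at most $\eta\sigma$, then $r_k(z)\ge(1-\eta)\sigma$. If the sum is at least $d\sigma$, then some residual is at least $\sigma$. In both cases $\|r(z)\|_p\ge(1-\eta)\sigma$, while $\|r(x^*)\|_p=d^{1/p-1}\sigma$. ∎

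## Appendix C. Other Constraint Norms

A *tangent instance* has rows $w_i\Delta(\cdot,y_i)$, where $y_i\in S$ and $w_i>0$. Since $h_i\cap S=\{y_i\}$, its only candidate set is $\{y_1,\dots,y_n\}$.

### Proof of Theorem 9.1

The upper bound is Corollary 6.5. For the lower bound, take distinct $x,u\in S$ with $\Delta(x,u)=\beta$ and $\Delta(u,x)=t^2\beta$, where $0<t\le1$. Put
$$w=u+t(u-x),\qquad y=w/N(w).$$
We have $N(w)\ge\nabla N(u)^Tw=1+t\beta$ and $\nabla N(x)^Tw=1-(1+t)t^2\beta\le1$. Hence
$$\Delta(y,x)\ge1-\frac1{N(w)}\ge\frac{t\beta}{1+t\beta}>0.$$
Next, $\Delta(\cdot,y)$ is affine, $\Delta(w,y)=1-N(w)<0$, and $u=(w+tx)/(1+t)$. So $\Delta(u,y)\le t\,\Delta(x,y)$.

Consider the tangent instance with the two rows
$$\frac{\Delta(\cdot,x)}{\Delta(y,x)}\qquad\text{and}\qquad\frac{\Delta(\cdot,y)}{\Delta(x,y)}.$$
Both candidates have $\ell_1$ cost $1$. Since $\beta\le2$, the cost of $u$ is at most $t(1+t\beta)+t\le4t$. Thus $\rho_1\ge1/(4t)$. The supremum of $1/t$ over all pairs is $\sqrt\alpha$. ∎

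### Proof of Theorem 9.2

For $x,y$ on the unit $\ell_q$ sphere,
$$q\,\Delta(x,y)=\sum_{l=1}^dD_q(x_l,y_l). \tag{8}$$
Hence $\alpha\le\alpha_q$, and Corollary 6.5 gives the upper bound.

For the lower bound, fix $s\ne t$ and put $m=d-1$. Let $u_0=(s,\dots,s)\in\mathbb R^m$, and let $u_j=u_0+(t-s)e_j$ for $j\in[m]$. For small $\delta>0$, define
$$y_j=\big(\delta u_j,\ (1-\delta^q\|u_j\|_q^q)^{1/q}\big)\in S,\qquad 0\le j\le m.$$
Take the tangent instance with rows $q\delta^{-q}\Delta(\cdot,y_j)$ for $j\in[m]$.

The last coordinate of each $y_j$ is $1-O(\delta^q)$, so it contributes $O(\delta^{2q})$ to (8). As $\delta\to0$, all $m$ residuals of $y_0$ therefore tend to $D_q(s,t)$. Each candidate has one zero residual, and $m-1$ residuals that tend to $D_q(s,t)+D_q(t,s)$. Hence
$$\rho_p\ge\Big(\frac{m-1}{m}\Big)^{1/p}\Big(1+\frac{D_q(t,s)}{D_q(s,t)}\Big).$$
Taking the supremum over $s$ and $t$ completes the proof. ∎

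### Proof of Theorem 9.3

We use the classical Maschke–Pick–Berwald theorem [13] in the following form.

> Let $U$ be a connected $C^\infty$ hypersurface in $\mathbb R^d$, $d\ge3$, with definite second fundamental form. Suppose that at each point, when $U$ is written as a graph over its tangent hyperplane, the cubic Taylor term is divisible by the quadratic term. Then $U$ is an open subset of a quadric.

The set of points of $S$ with definite second fundamental form is open. It is non-empty, since it contains every point of $S$ of maximal Euclidean length. Let $U$ be one of its components, and let $x^*\in U$.

Put $m=d-1$. Choose affine coordinates $(u,\zeta)\in\mathbb R^m\times\mathbb R$ centered at $x^*$, in which $S$ is locally the graph of
$$\psi(u)=\tfrac12\|u\|_2^2+C(u)+O(\|u\|_2^4),$$
where $C$ is a homogeneous cubic.

**Step 1: a tangent instance near $x^*$.** Let $\theta_0,\dots,\theta_m\in\mathbb R^m$ be affinely independent unit vectors with $\sum_i\bar w_i\theta_i=0$, where the weights $\bar w_i$ are positive and sum to $1$. For small $\delta>0$, choose $u_i=(\delta+O(\delta^2))\theta_i$ such that $\psi(u_i)=\delta^2/2$.

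Since $\nabla\psi(u_i)/\delta\to\theta_i$, there are weights $w_i\to\bar w_i$ with sum $1$ such that $\sum_iw_i\nabla\psi(u_i)=0$. Take the tangent instance with rows
$$w_i\big(\zeta-\psi(u_i)-\nabla\psi(u_i)^T(u-u_i)\big).$$
These functions are non-negative on $S$. So the $\ell_1$ cost on $S$ is their sum, which is $\zeta+\kappa$ with
$$\kappa=\sum_iw_i\big(\nabla\psi(u_i)^Tu_i-\psi(u_i)\big).$$
By Euler's identity, $\nabla\psi(u)^Tu-\psi(u)=\psi(u)+C(u)+O(\|u\|_2^4)$. Therefore
$$\kappa=\tfrac12\delta^2+\gamma\delta^3+o(\delta^3),\qquad\text{where }\gamma=\sum_i\bar w_iC(\theta_i).$$
The cost of $x^*$ is $\kappa$, and the cost of every candidate is $\delta^2/2+\kappa$. Thus
$$\rho_1\ge2-2\gamma\delta+o(\delta). \tag{9}$$
In particular, $\rho_1\ge2$. For an ellipsoid we have $\alpha=1$, so equality holds.

**Step 2: equality forces an ellipsoid.** Suppose $\rho_1=2$. Then (9) gives $\gamma\ge0$. Negating all the $\theta_i$ negates $\gamma$, so $\gamma=0$ for every configuration.

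Let $\theta$ be any unit vector with positive entries $\theta^1,\dots,\theta^m$. Take $\theta_0=\theta$ and $\theta_i=-e_i$, with weights proportional to $(1,\theta^1,\dots,\theta^m)$. Then $\gamma=0$ reads $C(\theta)=\sum_i\theta^iC(e_i)$. By homogeneity, the polynomial identity
$$C(u)=\|u\|_2^2\sum_{i=1}^m(e_i^Tu)\,C(e_i)$$
holds on the positive orthant, and hence everywhere.

Since $x^*\in U$ was arbitrary, $U$ is an open subset of a quadric. By definiteness, this quadric is an ellipsoid, an elliptic paraboloid or a two-sheeted hyperboloid. Each of these is a smooth closed subset of $\mathbb R^d$ whose Gauss curvature never vanishes.

By continuity, the Gauss curvature of $S$ is non-zero at every limit point of $U$. So $U$ is closed in $S$, and $U=S$. Since $S$ is compact, the quadric is an ellipsoid. ∎
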